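# Optimal Robust Exact Differentiation: A Short Proof via Comparison of Difference Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal differentiation of a signal with a known bound $L>0$ on its second derivative is studied under noise of unknown amplitude $N$. Seeber and Haimovich showed that a backward difference with adaptive lag is exact at every positive time and robust. They also showed that, if its lag factor lies in $[1,1+\sqrt2]$, its error is at most $2\sqrt{2NL}$ once the elapsed time and the window length exceed $\sqrt{2N/L}$. This bound is optimal among exact causal differentiators. A short, self-contained proof of their theorem is given, for the same differentiators and parameter ranges. It rests on three elementary estimates, which also prove their sampled-data theorem. In addition, a closed formula that needs no noise estimate is shown to have the same continuous-time guarantees.

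*Key words:* Differentiation, Worst-case error, Adaptive finite differences, Sampled measurements

## 1 Introduction

Estimating a derivative from noisy measurements requires a compromise. A difference quotient over a short time lag amplifies the noise, while a long lag yields an outdated slope. If the second derivative is bounded by $L$ and the noise by $N$, the best lag depends on both numbers, and $N$ is often unknown.

When $N$ is available, it can be used to tune high-gain observers (Vasiljevic and Khalil, 2008) or to obtain the best worst-case error from samples by linear programming (Haimovich et al., 2022). The sliding-mode differentiator of Levant (1998) does not need $N$. It is exact without noise and has an error of order $\sqrt{NL}$ otherwise. Seeber and Haimovich (2023), cited below as [SH], showed that $2\sqrt{2NL}$ is the best bound for exact causal differentiators and attained it by adapting the lag to an estimate of $N$. Their main results are Theorem 5.1 in continuous time and Theorem 7.1 for sampled measurements.

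Aldana-López et al. (2025) add a filter that makes the output Lipschitz continuous, relying on the theorems and lemmata of [SH]. Seeber and Haimovich (2026) obtain optimal differentiators of every order, with a stronger robustness property. That work uses a different construction and rests on a study of Landau–Kolmogorov extremal problems.

In this paper, both main theorems of [SH] are proven in full. Their original proofs draw on seventeen lemmata and propositions, thirteen of them for the continuous-time theorem. Three short statements suffice here, for the following reasons.

- *The difference quotient of the signal is $L/2$-Lipschitz in the lag* (Lemma 4.2). This one fact replaces both the Taylor estimate and the extremal problem used to bound the noise estimate.
- *The output is compared with the quotient at an arbitrary lag* (Proposition 4.3). Exactness, robustness, accuracy and the sampled error bound then follow by choosing that lag. The growth bounds for the measurement, the dyadic series at lag zero and the second error analysis for samples are not needed.
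- *The lower bound is proven for the sum of the errors with and without noise* (Proposition 3.1). It has no exactness hypothesis and serves both settings. The recursive spline construction of [SH] is also avoided, since a single parabola suffices for the sampled theorem.

Several ingredients come from [SH]: the distinction between short and long adapted lags, the cancellation leading to (10) below (their Lemma 5.9), and the opposite parabolic signals in the lower bound. The observation behind the latter, that an exact differentiator also differentiates some noise, goes back to Levant (1998). Comparing estimates across scales is the principle of Lepskii (1990), which Lu and Pereverzev (2006) use for finite differences. No result of these works is assumed in the proofs.

Section 2 collects the definitions, and Section 3 proves the lower bound. Sections 4 and 5 state and prove the main Theorems 4.1 and 5.1. Section 6, on which they do not depend, gives a still shorter route to the existence of an optimal differentiator. Section 7 concludes the paper.

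**Notation:** $\mathbb R_{\ge0}$ and $\mathbb N$ are the nonnegative reals and the positive integers. A function is $K$-Lipschitz if it has Lipschitz constant at most $K$.

## 2 Preliminaries and Problem Statement

This section recalls the setting of [SH]. The constant $L>0$ is fixed throughout.

### 2.1 Signals and worst-case error

Let $\mathcal F_L$ consist of the differentiable functions $f:\mathbb R_{\ge0}\to\mathbb R$ whose derivative is $L$-Lipschitz, and let $\mathcal F_L^R$ be the subset with $|f(0)|,|\dot f(0)|\le R$. Let $\mathcal E_N$ consist of the measurable functions with $|\eta(t)|\le N$ for all $t\ge0$. The input set $\mathcal U$ is the union of the sets $\mathcal F_{L'}+\mathcal E_N$ over all $L',N\ge0$. Its elements are locally bounded.

A differentiator $\mathcal D$ assigns an output $y=\mathcal Du:\mathbb R_{\ge0}\to\mathbb R$ to each $u\in\mathcal U$. It is *causal* if $y(t)$ depends only on the restriction of $u$ to $[0,t]$. Its worst-case error from time $t$ is

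$$
M_N^{L,R}(t)=\sup\bigl\{|[\mathcal D(f+\eta)](\tau)-\dot f(\tau)| : f\in\mathcal F_L^R,\ \eta\in\mathcal E_N,\ \tau\ge t\bigr\}. \tag{1}
$$

A *sample-based* differentiator with period $\Delta>0$ computes its output at $t_k=k\Delta$ from $u(t_0),\dots,u(t_k)$. In that case, $t$ and $\tau$ in (1) are sampling instants.

### 2.2 Exactness, robustness and accuracy

**Definition 2.1.** Over $\mathcal F_L$, a differentiator is

- *exact from the beginning* if $M_0^{L,R}(t)=0$ for all $R\ge0$ and $t>0$;
- *robust almost from the beginning* if, for all $R\ge0$ and $t>0$, the supremum (1) with $[\mathcal Df](\tau)$ in place of $\dot f(\tau)$ tends to zero as $N\to0^+$;
- *quasi-exact from the beginning* if it is sample-based and $M_0^{L,R}(\Delta)=L\Delta/2$ for all $R\ge0$.

**Definition 2.2.** The *asymptotic accuracy* $C_L$ is the infimum of the numbers $C$ for which there are $\epsilon>0$ and a function $\mathcal T(R,N)\ge0$, continuous in $N$, with

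$$
M_N^{L,R}(\mathcal T(R,N))\le C\sqrt{NL}\qquad\text{for all } R\ge0,\ N\in[0,\epsilon]. \tag{2}
$$

The *global accuracy* $\overline C_L\ge C_L$ is defined in the same way, with $\mathbb R_{\ge0}$ in place of $[0,\epsilon]$.

For a noise bound $N$, the following abbreviation is used:

$$
\ell=\sqrt{2N/L},\qquad\text{so that}\qquad 2N=L\ell^2,\qquad 2\sqrt{2NL}=2L\ell. \tag{3}
$$

## 3 Performance Limit of Causal Differentiators

The errors with and without noise cannot both be small.

**Proposition 3.1.** *Every causal differentiator, continuous-time or sample-based, satisfies*

$$
M_N^{L,R}(t)+M_0^{L,R}(t)\ge2\sqrt{2NL} \tag{4}
$$

*for all $N,R\ge0$ and all (sampling) instants $t$. In continuous time, $\overline C_L\ge C_L\ge2\sqrt2$.*

**Proof.** Assume $N>0$, since (4) is otherwise trivial. Choose $\tau\ge t$ with $4L\tau^2\ge\pi^2N$ and, in the sampled case, with $\tau+\ell$ a sampling instant. The function

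$$
g(s)=\begin{cases}\frac N4\bigl(\cos\frac{\pi s}{\tau}-1\bigr) & s\le\tau,\\[2pt] -\frac N2+\frac L2(s-\tau)^2 & s>\tau\end{cases}
$$

belongs to $\mathcal F_L^0$. It satisfies $|g|\le N/2$ on $[0,\tau+\ell]$ and $\dot g(\tau+\ell)=L\ell$. Let $\eta\in\mathcal E_N$ equal $2g$ on this interval and zero afterwards. By causality, the inputs $g$ and $-g+\eta$ produce the same output $y$ at time $\tau+\ell$. Hence $|y-L\ell|\le M_0^{L,R}(t)$ and $|y+L\ell|\le M_N^{L,R}(t)$, and adding these gives (4).

If (2) holds, apply (4) with $R=0$, $N=\epsilon$ and $t=\max\{\mathcal T(0,0),\mathcal T(0,\epsilon)\}$. This yields $C\sqrt{\epsilon L}\ge2\sqrt{2\epsilon L}$. ∎

## 4 Optimal Accuracy in Continuous Time

### 4.1 Differentiator and main theorem

The differentiator of [SH] has a window length $\overline T\in(0,\infty]$, a parameter $\overline\gamma\ge1$ and an arbitrary lag factor $\gamma:\mathbb R_{\ge0}\to[1,\overline\gamma]$. Its output is $y(0)=0$ and, for $t>0$,

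$$
y(t)=\frac{u(t)-u(t-\hat T(t))}{\hat T(t)},\qquad
\hat T(t)=\min\Bigl\{t,\ \overline T,\ 2\gamma(t)\sqrt{\hat N(t)/L}\Bigr\}. \tag{5a}
$$

If $\hat T(t)=0$, the quotient stands for its limit as the lag decreases to zero. The noise estimate is

$$
\hat N(t)=\frac12\sup_{\substack{0<T\le\min\{t,\overline T\}\\ 0\le\sigma\le T}}\Bigl(|Q(t,T,\sigma)|-\frac{L\sigma(T-\sigma)}2\Bigr), \tag{5b}
$$

$$
Q(t,T,\sigma)=u(t-\sigma)-u(t)+\frac{u(t)-u(t-T)}{T}\,\sigma. \tag{5c}
$$

It is finite because $u$ is locally bounded.

**Theorem 4.1** ([SH, Theorem 5.1]). *For $L>0$, $\overline\gamma\ge1$ and $\overline T\in(0,\infty]$, the differentiator (5) has the following properties.*

*a) Its output is well-defined for every $u\in\mathcal U$.*

*b) Over $\mathcal F_L$, it is exact from the beginning and robust almost from the beginning.*

*c) If $\overline\gamma\le1+\sqrt2$, then $C_L=2\sqrt2$, and $M_N^{L,R}(t)\le2\sqrt{2NL}$ whenever $R\ge0$, $0\le N<L\overline T^2/2$ and $t>\sqrt{2N/L}$.*

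*d) If $\overline\gamma\le1+\sqrt2$ and $\overline T=\infty$, then $\overline C_L=2\sqrt2$.*

The proof is given in Section 4.4, after two estimates.

### 4.2 Difference quotients as functions of the lag

Fix $t>0$, omit it from the notation, and put

$$
W=\min\{t,\overline T\},\qquad h(\sigma)=\frac{u(t)-u(t-\sigma)}{\sigma}.
$$

In continuous time, set $\Delta=0$ and let $S=(0,W]$ be the set of lags. For later use, $S=\{\Delta,2\Delta,\dots,W\}$ is also allowed when $W$ is a multiple of $\Delta>0$. In either case, $\hat N$ denotes (5b) with the supremum taken over $\sigma\le T$ in $S$. Omitting $\sigma=0$ changes nothing, since both $\sigma=0$ and $\sigma=T$ contribute zero.

Because $Q(t,T,\sigma)=\sigma(h(T)-h(\sigma))$, the estimate $\hat N$ is the least nonnegative number such that

$$
|h(\sigma)-h(T)|\le\frac{2\hat N}{\sigma}+\frac L2(T-\sigma)\qquad\text{for all }\sigma\le T\text{ in }S. \tag{6}
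$$

**Lemma 4.2.** *Let $u=f+\eta$ with $f\in\mathcal F_L$ and $\eta\in\mathcal E_N$. Then $\hat N\le N$ and*

$$
|h(\sigma)-\dot f(t)|\le B(\sigma):=\frac{2N}{\sigma}+\frac{L\sigma}2\qquad\text{for all }\sigma\in S. \tag{7}
$$

**Proof.** Split $h=h_f+h_\eta$. The signal part

$$
h_f(\sigma)=\int_0^1\dot f(t-s\sigma)\,ds
$$

is $L/2$-Lipschitz on $[0,t]$, with $h_f(0)=\dot f(t)$. For the noise part and $\sigma\le T$,

$$
\begin{aligned}
\sigma h_\eta(\sigma)&=\eta(t)-\eta(t-\sigma),\\
\sigma\bigl(h_\eta(\sigma)-h_\eta(T)\bigr)&=\Bigl[\bigl(1-\tfrac\sigma T\bigr)\eta(t)+\tfrac\sigma T\,\eta(t-T)\Bigr]-\eta(t-\sigma).
\end{aligned}
$$

Each right-hand side is a difference of two numbers in $[-N,N]$. The first line therefore gives (7). The second gives (6) with $N$ in place of $\hat N$, so $\hat N\le N$. ∎

### 4.3 Error bound for an arbitrary comparison lag

For $\gamma\in[1,\overline\gamma]$, consider the rule

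$$
y=h(\hat T),\qquad \hat T=\min\Bigl\{W,\ \max\bigl\{\Delta,\ 2\gamma\sqrt{\hat N/L}\bigr\}\Bigr\}, \tag{8}
$$

where $h(0)$ means $\lim_{\sigma\to0^+}h(\sigma)$. For $\Delta=0$, this is (5a). For $\Delta>0$, the factor $\gamma$ is required to be such that $\hat T\in S$.

**Proposition 4.3.** *The value $y$ in (8) exists for every $u\in\mathcal U$. If $u=f+\eta$ with $f\in\mathcal F_L$ and $\eta\in\mathcal E_N$, then for every $\lambda\in S$,*

$$
|y-\dot f(t)|\le\begin{cases}B(\lambda)+L\lambda/2 & \text{if }\hat T<\lambda,\\[2pt] \max\bigl\{B(\lambda),\ (\overline\gamma+\overline\gamma^{-1})\sqrt{NL}\bigr\} & \text{if }\hat T\ge\lambda.\end{cases} \tag{9}
$$

**Proof.** A lag $\sigma\ge2\sqrt{\hat N/L}$ satisfies $2\hat N/\sigma\le L\sigma/2$. Hence (6) gives

$$
|h(\sigma)-h(\lambda)|\le\frac{L\lambda}2\qquad\text{for }\sigma,\lambda\in S\text{ with }2\sqrt{\hat N/L}\le\sigma\le\lambda. \tag{10}
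$$

If $\hat T=0$, then $\Delta=\hat N=0$, and (10) is Cauchy's criterion at zero. Thus $h(0)$ exists, and (10) extends to $\sigma=0$.

If $\hat T<\lambda$, then $\hat T<W$, so (8) implies $\hat T\ge2\sqrt{\hat N/L}$. Adding (10) at $\sigma=\hat T$ and (7) at $\sigma=\lambda$ gives the first bound.

If $\hat T\ge\lambda$, the error is at most $B(\hat T)$ by (7). Since $\Delta\le\lambda$ and $\hat N\le N$, either $\hat T=\lambda$ or $\lambda<\hat T\le2\overline\gamma\sqrt{N/L}$. In the latter case, convexity of $B$ bounds $B(\hat T)$ by the larger of $B(\lambda)$ and $B(2\overline\gamma\sqrt{N/L})=(\overline\gamma+\overline\gamma^{-1})\sqrt{NL}$. ∎

### 4.4 Proof of the Main Theorem 4.1

Let $c=\max\{2\sqrt2,\ \overline\gamma+\overline\gamma^{-1}\}$ and suppose that $\ell\le W$. Then (9) gives $|y-\dot f(t)|\le c\sqrt{NL}$. Indeed, for $N>0$ take $\lambda=\ell$ and use $B(\ell)+L\ell/2=2L\ell$; for $N=0$ let $\lambda\to0^+$. Since $W$ does not decrease with time,

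$$
M_N^{L,R}(t)\le c\sqrt{NL}\qquad\text{whenever }R\ge0,\ t>0,\ \ell\le\min\{t,\overline T\}. \tag{11}
$$

**Proof of Theorem 4.1a).** This is the first assertion of Proposition 4.3.

**Proof of Theorem 4.1b).** Exactness is (11) with $N=0$. Consequently $\mathcal Df=\dot f$ at positive times, so the supremum defining robustness equals $M_N^{L,R}(t)$. By (11), it tends to zero with $N$.

**Proof of Theorem 4.1c) and d).** For $\overline\gamma\le1+\sqrt2$ one has $c=2\sqrt2$, so (11) contains the stated error bound. It also yields (2) with $C=2\sqrt2$ and $\mathcal T(R,N)=1+\sqrt{2N/L}$ for all $N<L\overline T^2/2$. If $\overline T=\infty$, this covers every $N\ge0$. Proposition 3.1 supplies the reverse inequalities for $C_L$ and $\overline C_L$. ∎

**Remark 4.4.** Neither term in $c$ can be lowered. For the first, this is Proposition 3.1. For the second, let $\gamma\equiv\overline\gamma$ and $0<2\overline\gamma\sqrt{N/L}\le W$. Take $f(s)=Ls^2/2$, with $\eta(t)=-N$ and $\eta=N$ elsewhere, so that $h(\sigma)=\dot f(t)-B(\sigma)$. Multiplying (6) by $\sigma$ and letting $\sigma\to0^+$ gives $\hat N\ge N$. Hence $\hat N=N$, and the error equals $(\overline\gamma+\overline\gamma^{-1})\sqrt{NL}$.

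## 5 Optimal Accuracy with Sampled Measurements

This section derives the sampled-data theorem from the same three estimates.

### 5.1 Sample-based differentiator and main theorem

Let $\Delta>0$, $\overline\gamma\ge2$ and $\overline k\in\{2,3,\dots\}\cup\{\infty\}$. Following [SH], put $\hat N_0=\hat N_1=0$ and, for $k\ge2$,

$$
\hat N_k=\frac12\max_{\substack{2\le i\le\min\{k,\overline k\}\\ 1\le j\le i}}\Bigl(|Q(t_k,i\Delta,j\Delta)|-\frac{L\Delta^2j(i-j)}2\Bigr), \tag{12a}
$$

where $i$ and $j$ are integers. Write $\rho_k=2\sqrt{\hat N_k/L}$. Let $\mathcal G_k=\{1\}$ if $\rho_k\le\Delta$, and $\mathcal G_k=\{j\Delta/\rho_k:j\in\mathbb N\}$ otherwise. Choose $\gamma_k\in\mathcal G_k\cap[1,\overline\gamma]$ by any rule based on the available samples, and set

$$
\hat T_k=\min\bigl\{t_k,\ \overline k\Delta,\ \max\{\Delta,\gamma_k\rho_k\}\bigr\},\qquad
y_k=\frac{u(t_k)-u(t_k-\hat T_k)}{\max\{\hat T_k,\Delta\}}. \tag{12b}
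$$

**Theorem 5.1** ([SH, Theorem 7.1]). *For $L>0$, the above parameters and every $R\ge0$, the differentiator (12) has the following properties.*

*a) It is well-defined: $y_0=0$, and for $k\in\mathbb N$ the set $\mathcal G_k\cap[1,\overline\gamma]$ is nonempty and $\hat T_k/\Delta\in\mathbb N$.*

*b) It is quasi-exact from the beginning over $\mathcal F_L$.*

*c) If $\overline\gamma\le1+\sqrt2$, then*

$$
2\sqrt{2NL}-\frac{L\Delta}2\le M_N^{L,R}(t_k)\le2\sqrt{2NL}+\frac{L\Delta}2
$$

*for $0\le N\le L\Delta^2(\overline k-1)^2/2$ and all $k\in\mathbb N$ with $t_k\ge2\sqrt{N/L}$. For $N=0$, the upper bound is attained for every $k\in\mathbb N$.*

*d) If $\overline\gamma<3/\sqrt2$ and $N=L\Delta^2/2$, then $M_N^{L,R}(t_k)=2\sqrt{2NL}-L\Delta/2$ for every $k\ge2$.*

### 5.2 Proof of the Main Theorem 5.1

**Proof of Theorem 5.1a).** Since $\hat T_0=0$, one has $y_0=0$. Let $k\ge1$. If $\rho_k\le\Delta$, then $\gamma_k=1$ and $\hat T_k=\Delta$. Otherwise $[\rho_k,2\rho_k]$ contains a multiple of $\Delta$, so an admissible $\gamma_k$ exists. All finite entries of the minimum in (12b) are then positive multiples of $\Delta$.

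For $k\ge1$, (12) is therefore the rule (8) with $t=t_k$ and $\overline T=\overline k\Delta$. The pair $i=j=1$, absent from (12a), would only contribute zero.

**Proof of Theorem 5.1b).** For $N=0$, Lemma 4.2 gives $\hat N_k=0$, hence $\hat T_k=\Delta$ and an error of at most $B(\Delta)=L\Delta/2$. The signal $f(s)=Ls^2/2$ in $\mathcal F_L^0$ attains this value at every step. Thus $M_0^{L,R}(t_k)=L\Delta/2$ for all $k\ge1$.

**Proof of Theorem 5.1c).** The last identity settles the case $N=0$ and, inserted in (4), gives the lower bound.

For the upper bound, the hypotheses imply $\ell\le W$ at $t_k$ and at all later instants. At any such instant, apply (9) with the least $\lambda\in S$ satisfying $\lambda\ge\ell$, so that $0\le\lambda-\ell\le\Delta$. If $\hat T<\lambda$, then $\lambda\ge2\Delta$, and

$$
B(\lambda)+\frac{L\lambda}2=2L\ell+\frac{L(\lambda-\ell)^2}{\lambda}\le2L\ell+\frac{L\Delta}2 .
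$$

If $\hat T\ge\lambda$, the same error bound follows from $B(\lambda)\le L\ell+L(\ell+\Delta)/2$ and $(\overline\gamma+\overline\gamma^{-1})\sqrt{NL}\le2L\ell$.

**Proof of Theorem 5.1d).** Here $\ell=\Delta$, and $\hat N_k\le N$ gives $\gamma_k\rho_k\le\sqrt2\,\overline\gamma\Delta<3\Delta$. Hence $\hat T_k\in\{\Delta,2\Delta\}$. By (7), the error is at most $B(\Delta)=B(2\Delta)=2L\ell-L\Delta/2$, which is the lower bound in c). ∎

## 6 Optimal Differentiation without a Noise Estimate

If the aim is only to exhibit an optimal robust exact differentiator, then the noise estimate, the limit and the case distinction can all be dropped. With $S$, $\Delta$ and $h$ as in Section 4.2, define the output as zero at $t=0$ and, for $t>0$, as

$$
z=\frac{L\Delta}2+\sup_{\sigma\in S}\ \inf_{T\in S,\ T\ge\sigma}\Bigl[h(T)+\frac{LT}2-L\sigma\Bigr]. \tag{13}
$$

The choices $\sigma=W$ and $T=W$ show that the supremum lies within $LW/2$ of $h(W)$, so $z$ is finite for every input. The formula is suggested by projecting successively onto the intervals $[h(\sigma)-L\sigma/2,\ h(\sigma)+L\sigma/2]$. Sup–inf expressions for such projections are familiar from the two-sided Skorokhod map (Kruk et al., 2007).

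**Proposition 6.1.** *Let $u=f+\eta$ with $f\in\mathcal F_L$ and $\eta\in\mathcal E_N$. For $t>0$ and every $\lambda\in S$,*

$$
|z-\dot f(t)|\le\frac{2N}\lambda+L\lambda-\frac{L\Delta}2 .
$$

**Proof.** By (7), the bracket in (13) minus $\dot f(t)$ lies between $-2N/T-L\sigma$ and $2N/T+L(T-\sigma)$. For $\sigma=\lambda$ and every $T\ge\lambda$, the former is at least $-2N/\lambda-L\lambda$. For every $\sigma$ and $T=\max\{\sigma,\lambda\}$, the latter is at most $2N/\lambda+L(\lambda-\Delta)$. Adding $L\Delta/2$ to both bounds proves the claim. ∎

In continuous time, taking $\lambda=\ell$, or $\lambda\to0^+$ if $N=0$, gives (11) with $c=2\sqrt2$. As in Section 4.4, the differentiator (13) then has properties a)–c) of Theorem 4.1, and also d) if $\overline T=\infty$.

With samples, $\lambda=\Delta$ gives $M_0^{L,R}(t_k)\le L\Delta/2$ for $k\ge1$. Whenever $\ell\in S$, the choice $\lambda=\ell$ and (4) then give $M_N^{L,R}(t_k)=2\sqrt{2NL}-L\Delta/2$.

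## 7 Conclusion

The continuous-time and sampled-data theorems of Seeber and Haimovich were proven under their original hypotheses from three estimates. The Lipschitz dependence of the signal's difference quotient on the lag bounds both the noise estimate and the error at a fixed lag. Comparison with an arbitrary lag bounds the error of the adaptive rule. One pair of indistinguishable signals gives the lower bounds. The fixed-lag estimate alone also yields an optimal robust exact differentiator in closed form.

## References

Aldana-López, R., Seeber, R., Haimovich, H., and Gómez-Gutiérrez, D. (2025). Optimal robust exact first-order differentiators with Lipschitz-continuous output. *IEEE Transactions on Automatic Control*, doi:10.1109/TAC.2025.3555481. arXiv:2404.05863.

Haimovich, H., Seeber, R., Aldana-López, R., and Gómez-Gutiérrez, D. (2022). Differentiator for noisy sampled signals with best worst-case accuracy. *IEEE Control Systems Letters*, doi:10.1109/LCSYS.2021.3087542. arXiv:2106.05320.

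Kruk, Ł., Lehoczky, J., Ramanan, K., and Shreve, S. (2007). An explicit formula for the Skorokhod map on $[0,a]$. *Annals of Probability*, 35(5), 1740–1768.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3), 454–466.

Levant, A. (1998). Robust exact differentiation via sliding mode technique. *Automatica*, 34(3), 379–384.

Lu, S., and Pereverzev, S. V. (2006). Numerical differentiation from a viewpoint of regularization theory. *Mathematics of Computation*, 75, 1853–1870.

[SH] Seeber, R., and Haimovich, H. (2023). Optimal robust exact differentiation via linear adaptive techniques. *Automatica*, 148, 110725. arXiv:2111.12638.

Seeber, R., and Haimovich, H. (2026). Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564.

Vasiljevic, L. K., and Khalil, H. K. (2008). Error bounds in differentiation of noisy signals by high-gain observers. *Systems & Control Letters*, 57(10), 856–862.
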